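# The Price of MMD Balls in Data-Driven Control: Tight Cell Bounds for Uncertain MDP Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertain Markov decision process (UMDP) abstractions built from conditional mean embeddings describe every transition by a ball in the maximum mean discrepancy (MMD) of one kernel. We determine how many cells such an abstraction needs to reduce the average width of its reach-avoid probability intervals to $\Delta$. We consider $n$-dimensional Lipschitz systems that do not concentrate volume, regular target and obstacle sets, and a fixed horizon of at least two steps. The worst-case answer is $\Theta(\Delta^{-n(n+3)/2})$, whereas set-valued abstractions need $O(\Delta^{-n})$ cells.

The lower bound holds with unlimited data, for every kernel, every Borel partition, and every sound choice of centers and radii. It allows the kernel and partition to be chosen knowing either the dynamics or the specification, but not both. An explicit kernel on a uniform grid attains it.

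**Keywords:** Stochastic Systems, Data-Driven Control, Kernel Methods, Finite Abstraction, Uncertain MDPs, Lower Bounds

## 1 Introduction

A guarantee for a safety-critical controller is useful only if it is reasonably tight. Abstraction-based methods return an interval that contains the probability of satisfying a specification, and they narrow it by adding cells. The number of cells needed for a given width therefore decides which problems a method can solve. This work determines that number for abstractions whose ambiguity sets are kernel balls.

*Conditional mean embeddings* (CMEs) represent an unknown transition law in a *reproducing kernel Hilbert space* (RKHS), where it can be estimated from data. They have been used for stochastic reachability [2] and distributionally robust control [3]. Gracia and Lahijanian [1] obtain formal guarantees by turning a learned CME into a finite UMDP with MMD balls as ambiguity sets. They prove soundness, observe that refinement narrows the intervals, and propose deep kernels as a route to tighter abstractions. They give no rate, so it is unclear how much a better kernel, radius or partition could gain.

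Later work studies convergence for other ambiguity sets. Set-valued abstractions [4] are asymptotically optimal because their ambiguity sets shrink in Wasserstein diameter [5], and this extends to unknown dynamics [6]. Convergence rates for nonparametric interval abstractions appear in [7]. These results do not limit what MMD balls can achieve.

The closest limitations come from comparisons between MMD and the Wasserstein distance $W_1$. Vayer and Gribonval [8] restrict the exponent in $W_1\le C\,\mathrm{MMD}^a$ for smooth translation-invariant kernels. Pegoraro [9] treats all Lipschitz feature maps and shows that the attainable exponents are exactly $a<2/(n+2)$. An abstraction, however, may use discontinuous features, cells of any shape, and a different radius in each cell. It also needs to control only one event. Our argument makes no regularity assumption on the kernel, and extracts what it needs from soundness and the number of cells.

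Our contributions are the following.

1. We prove a worst-case lower bound of order $\Delta^{-n(n+3)/2}$ cells for sound MMD-ball abstractions whose kernel and partition are not tailored to both the dynamics and the specification (Theorem 1). It covers deep kernels trained on trajectory data.
2. For the radius of [1], with translation-invariant kernels on uniform grids, we show the same obstruction for every fixed uncontrolled system whose transition density is bounded below on a unit cube (Proposition 1).
3. We prove a matching finite-horizon upper bound under Assumption 1, using an explicit kernel. A fixed Matérn kernel loses only a logarithmic factor (Theorem 2 and Corollary 1).

The lower bound averages over half-spaces in Fourier space, an idea from geometric discrepancy theory [10]. The upper bound smooths test functions, as in [8, 9], and uses the averaged modulus of continuity of [11]. The critical role of Sobolev smoothness $1+n/2$ also appears in [9].

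## 2 Basic Notation

Let $Q=[-\frac12,\frac12]^n$, let $e_1$ be the first basis vector, and let $\mathrm{vol}$ denote Lebesgue measure. We write $\mathcal P(X)$ for the Borel probability measures on $X$, and identify densities with the measures they define. The Fourier transform is $\hat g(\xi)=\int g(y)e^{-i\xi\cdot y}dy$.

Fix a smooth, even probability density $\rho$ with compact support in the open unit ball. Put $\rho_\sigma=\sigma^{-n}\rho(\cdot/\sigma)$ and $\rho_{\sigma,y}=\rho_\sigma(\cdot-y)$. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Problem Formulation

Let $X$ be a finite union of integer translates of $Q$. Consider
$$x_{t+1}=f(x_t,u_t,w_t)\in X,\tag{1}$$
where $f$ is Borel, the controls lie in a finite set $U$, and the disturbances are i.i.d. The transition kernel is $\mathcal T(\cdot\mid x,u)$.

A reach-avoid specification consists of disjoint Borel sets $R,O\subseteq X$, and asks to reach $R$ without visiting $O$. Let $Y=X\setminus(R\cup O)$. The optimal probabilities of success within $t$ steps satisfy
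$$p_0=1_R,\qquad p_{t+1}(x)=1_R(x)+1_Y(x)\max_u\int p_t\,d\mathcal T(\cdot\mid x,u).$$

**Assumption 1.** There are $L,B\ge1$ such that $|U|\le B$ and:

- (i) $f(\cdot,u,w)$ is $L$-Lipschitz on $X$ for all $u,w$;
- (ii) $\int_X\mathcal T(A\mid x,u)\,dx\le B\,\mathrm{vol}(A)$ for all $u$ and Borel $A$;
- (iii) the closed $r$-neighborhood $Z_r$ of $\partial X\cup\partial R\cup\partial O$ has volume at most $Br$ for $0<r\le1$.

Condition (i) is the hypothesis behind the explicit bound in [1]. Condition (ii) says that the dynamics do not concentrate volume. It holds for bounded transition densities, and also when the maps $f(\cdot,u,w)$ are uniformly bi-Lipschitz.

For a horizon $T$, an abstraction returns bounds $\underline p_T\le p_T\le\overline p_T$. We measure their quality by the average width
$$e_{\rm avg}=\frac1{\mathrm{vol}(X)}\int_X(\overline p_T-\underline p_T)\,dx.$$

**Problem 1 (Cell complexity).** Fix $X,L,B,T$. Find the least number $m(\Delta)$ with the following property. For every specification satisfying (iii), there are a kernel and a partition into at most $m(\Delta)$ cells, with representative points, on which every system satisfying Assumption 1 has a sound MMD-ball abstraction with $e_{\rm avg}\le\Delta$.

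Here the designer knows the specification but not the dynamics. We also treat the opposite order, in which the kernel is learned from the system before the specification is given.

Our approach starts from the fact that a small partition must place many pairs of separated states in common cells. Soundness forces a ball to contain the successor laws of both states in a pair. We combine the differences of these laws into a perturbation that moves probability across a hyperplane. For a random hyperplane the coefficients in this combination are almost orthogonal, so the perturbation has small MMD whatever the kernel is.

## 4 Preliminaries

### 4.1 Conditional Mean Embeddings

Let $k$ be a positive semidefinite kernel with RKHS $\mathcal H_k$ and norm $\|\cdot\|$. If $k$ is bounded and continuous, a finite signed measure has the embedding $\Psi(\nu)=\int k(\cdot,y)\,\nu(dy)$. The CME is $\mu_u(x)=\Psi(\mathcal T(\cdot\mid x,u))$.

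Let $S$ be a finite Borel partition of $X$ with representatives $c_s$, and let $s(x)$ be the cell of $x$. Write $[P]\in\mathcal P(S)$ for the vector of cell masses of $P\in\mathcal P(X)$. For a signed measure on $X$ or on $S$, define
$$\Phi(\nu)=\sum_{s\in S}\nu(s)\,k(\cdot,c_s).$$
This definition needs no regularity of $k$. For $1/h\in\mathbb N$, let $S_h$ be the uniform grid of side $h$, with cell centers as representatives.

### 4.2 Uncertain MDPs

**Definition 1.** A UMDP abstraction assigns a set $\Gamma_{s,u}\subseteq\mathcal P(S)$ to each control $u$ and each cell $s$ that meets $Y$. It is *sound* if $[\mathcal T(\cdot\mid x,u)]\in\Gamma_{s(x),u}$ for all $x\in Y$ and $u\in U$. It is an *MMD-ball abstraction* if
$$\Gamma_{s,u}=\{\gamma\in\mathcal P(S):\|\Phi(\gamma)-\hat\mu_{s,u}\|\le\varepsilon_{s,u}\}\tag{2}$$
for one kernel $k$, arbitrary centers $\hat\mu_{s,u}\in\mathcal H_k$, and arbitrary radii $\varepsilon_{s,u}\ge0$.

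In [1], the center is the empirical CME at $c_s$, and the radius is $\varepsilon_1+\varepsilon_2+\varepsilon_3$. The first term bounds the learning error, the second bounds the variation of the empirical CME over a cell, and $\varepsilon_3=\sup_y\|k(\cdot,y)-k(\cdot,c_{s(y)})\|$. When the learning bound holds,
$$\varepsilon_{s,u}\ge\|\hat\mu_{s,u}-\mu_u(x)\|+\varepsilon_3\qquad\text{for all }x\in s.\tag{3}$$
This implies soundness, since $\|\Phi(P)-\Psi(P)\|\le\varepsilon_3$.

Robust dynamic programming starts from $\underline p_0(s)=1\{s\subseteq R\}$ and $\overline p_0(s)=1\{s\cap R\ne\emptyset\}$, and iterates
$$
\underline p_{t+1}(s)=\begin{cases}1&s\subseteq R,\\0&s\cap O\ne\emptyset,\\ \max_u\inf_{\gamma\in\Gamma_{s,u}}\gamma\cdot\underline p_t&\text{otherwise,}\end{cases}
\qquad
\overline p_{t+1}(s)=\begin{cases}1&s\cap R\ne\emptyset,\\0&s\subseteq O,\\ \max_u\sup_{\gamma\in\Gamma_{s,u}}\gamma\cdot\overline p_t&\text{otherwise.}\end{cases}
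$$
We view these as piecewise constant functions on $X$, and take increasing limits for $T=\infty$. For a sound abstraction, induction gives $\underline p_t\le p_t\le\overline p_t$.

In [1], the upper recursion follows the synthesized strategy instead of maximizing over $u$. That can only narrow the interval, so our upper bounds still apply. Our lower bounds use a single control, which we omit from the notation. In that case, if the abstraction is sound, $s$ meets $Y$, and $[P]\in\Gamma_s$, the recursions give
$$\underline p_T(s)\le\int p_{T-1}\,dP\le\overline p_T(s),\qquad 1\le T\le\infty.\tag{4}$$

## 5 UMDP Abstraction: Lower Bounds

Constants in this section depend only on $n$ unless stated otherwise. Let $\omega=(\theta,\alpha)$ be uniform on $\mathbb S^{n-1}\times[-\frac{\sqrt n}2,\frac{\sqrt n}2]$, and put $H_\omega=\{y:\theta\cdot y\ge\alpha\}$.

### 5.1 Perturbations That a Ball Cannot Exclude

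The first lemma removes the center and radius from the problem.

**Lemma 1.** *Let a set $\Gamma$ of the form (2) contain $[P_0]$ and $[P_1]$, and put $P=(P_0+P_1)/2$. Let $\nu$ have total mass zero, with $P\pm\nu\ge0$ and $\|\Phi(\nu)\|\le\frac12\|\Phi(P_0-P_1)\|$. Then $\Gamma$ contains $[P]$ and at least one of $[P+\nu]$ and $[P-\nu]$.*

*Proof.* Let $\hat\mu$ and $\varepsilon$ be the center and radius. The parallelogram law gives
$$\|\Phi(P)-\hat\mu\|^2+\tfrac14\|\Phi(P_0-P_1)\|^2\le\varepsilon^2.$$
The average of $\|\Phi(P\pm\nu)-\hat\mu\|^2$ over the two signs is $\|\Phi(P)-\hat\mu\|^2+\|\Phi(\nu)\|^2$, which is therefore at most $\varepsilon^2$. ∎

The second lemma builds the perturbation. It needs control of only one difference per pair of points, and each pair may have any length and orientation.

**Lemma 2.** *Let $a>0$, $\eta\ge0$ and $0<\sigma\le\frac14$. Let $\Phi$ be any linear map from bounded Borel functions on $Q$ to a Hilbert space. Suppose there are $K\ge a\sigma^{-n}$ pairs $y_j\ne y_j'$ in $\frac12Q$, with points of different pairs at least $2\sigma$ apart, such that*
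$$\|\Phi(\rho_{\sigma,y_j}-\rho_{\sigma,y_j'})\|\le\eta\min\{1,|y_j-y_j'|/\sigma\}.$$
*Then, for every $\omega$ in a set of probability at least $c_1$, there is $\nu:Q\to[-1,1]$ with*
$$\int\nu=0,\qquad\int_{H_\omega}\nu\ge c_1\sigma,\qquad\|\Phi(\nu)\|\le C_1\sigma^{(n+1)/2}\eta.$$
*The constants $c_1,C_1>0$ depend only on $n$ and $a$.*

*Proof.* **Construction.** Put $z_j=(y_j-y_j')/\sigma$ and
$$b_j=\sigma^n\,\frac{\rho_{\sigma,y_j}-\rho_{\sigma,y_j'}}{\min\{1,|z_j|\}}.$$
These functions have integral zero. Their supports are disjoint subsets of $Q$ of volume at most $C\sigma^n$. Since $\rho$ is bounded and Lipschitz, $|b_j|\le C$. Moreover, $\|\Phi(b_j)\|\le\sigma^n\eta$, and $K\le C\sigma^{-n}$ by separation.

Fix a smooth, even, nonzero function $\chi\ge0$ supported in $\{\frac12\le|\lambda|\le1\}\subset\mathbb R$. Let $\kappa$ be the real Schwartz function with $\hat\kappa(\lambda)=-i\lambda\chi(\lambda)$. For a smooth $b$ supported in $Q$ with integral zero, define
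$$Ab(\omega)=\sigma^{-n}\int b(y)\,\kappa\Big(\frac{\theta\cdot y-\alpha}\sigma\Big)dy,\qquad Mb(\omega)=\int_{H_\omega}b.$$
Set
$$\nu_\omega=c_0\sum_jAb_j(\omega)\,b_j.$$
This function has integral zero. Since $|Ab_j|\le C$, a small constant $c_0$ ensures $|\nu_\omega|\le1$. Disjointness of the supports also gives
$$\int|\nu_\omega|\le C\sigma^n\sum_j|Ab_j(\omega)|\le C\int_Q\Big|\kappa\Big(\frac{\theta\cdot y-\alpha}\sigma\Big)\Big|dy\le C\sigma.\tag{5}$$

**Two Fourier estimates.** Fix $\theta$ and let $\alpha$ range over $\mathbb R$. The pushforward of $b$ under $y\mapsto\theta\cdot y$ has Fourier transform $\lambda\mapsto\hat b(\lambda\theta)$. Hence the transforms of $Ab$ and $Mb$ in $\alpha$ are, respectively,
$$i\sigma^{2-n}\lambda\,\chi(\sigma\lambda)\,\hat b(\lambda\theta)\qquad\text{and}\qquad i\,\hat b(\lambda\theta)/\lambda.$$
Also, $Mb=0$ for $|\alpha|\ge\sqrt n/2$.

Apply Plancherel's identity in $\alpha$, and then integrate over $\theta$. Polar coordinates introduce the factor $|\xi|^{1-n}$, which is comparable to $\sigma^{n-1}$ wherever $\chi(\sigma|\xi|)\ne0$. We obtain
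$$\mathbb E_\omega[Ab\cdot Mb]\ge c\sigma\int\chi(\sigma|\xi|)\,|\hat b(\xi)|^2d\xi,\qquad\mathbb E_\omega|Ab|^2\le C\sigma^{1-n}\int|b|^2.\tag{6}$$

**Mass moved across the hyperplane.** We have
$$|\hat b_j(\zeta/\sigma)|^2=4\sigma^{2n}\hat\rho(\zeta)^2\,\frac{\sin^2(\zeta\cdot z_j/2)}{\min\{1,|z_j|^2\}},$$
and $\hat\rho(\zeta)\ge\cos1$ for $|\zeta|\le1$. Consider $I(z)=\int\chi(|\zeta|)\sin^2(\zeta\cdot z/2)\,d\zeta$. It is continuous, and positive for $z\ne0$. The ratio $I(z)/|z|^2$ has a positive limit at zero. By the Riemann–Lebesgue lemma, $I$ has a positive limit at infinity. Thus $I(z)\ge c\min\{1,|z|^2\}$.

The first estimate in (6) now gives $\mathbb E_\omega[Ab_j\cdot Mb_j]\ge c\sigma^{n+1}$. Summing over $j$,
$$\mathbb E_\omega\int_{H_\omega}\nu_\omega\ge ca\sigma.$$
By (5), the random variable on the left never exceeds $C\sigma$. So, for a suitable $c_1$, it is at least $c_1\sigma$ with probability at least $2c_1$.

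**Size of the embedding.** Let $b=\sum_jb_j\,\Phi(b_j)$, a function with values in a finite-dimensional Hilbert space. Then $\Phi(\nu_\omega)=c_0Ab(\omega)$, and
$$\int\|b\|^2\le CK\sigma^n(\sigma^n\eta)^2\le C\sigma^{2n}\eta^2.$$
Applying the second estimate in (6) to each coordinate yields $\mathbb E_\omega\|\Phi(\nu_\omega)\|^2\le C\sigma^{n+1}\eta^2$. By Markov's inequality, the required norm bound fails with probability at most $c_1$ if $C_1$ is large. Both conclusions therefore hold with probability at least $c_1$. ∎

### 5.2 Arbitrary Kernels, Partitions and Radii

Let $X=Q_0\cup Q_1\cup Q_2$, where $Q_i=Q+2ie_1$. Write $(i,x)$ for the point $x+2ie_1$, with $x\in Q$. For $0<\sigma\le\frac14$, consider the following uncontrolled system.

- From $(0,x)$, toss a fair coin. On heads, move to $(1,x/2+\sigma\zeta)$ with $\zeta\sim\rho$. On tails, move to a uniform point of $Q_1$.
- From $(1,x)$, move to $(2,Gx)$, where $G:Q\to Q$ is affine.
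- Points of $Q_2$ stay fixed.

The target is $R=\{(2,y):y\in Q\cap H\}$ for a half-space $H$, and $O=Q_2\setminus R$. We use two families indexed by $\omega$.

**Family A (fixed dynamics).** The map $G$ is the identity, and $H=H_\omega$.

**Family B (fixed specification).** Here $H=\{y:y_1\ge0\}$ and $Gx=J_\theta(x-\alpha\theta)/(2\sqrt n)$, where $J_\theta$ is orthogonal and $J_\theta\theta=e_1$.

In both families, $p_t(1,y)=1_{H_\omega}(y)$ for $t\ge1$.

Assumption 1 holds with constants depending only on $n$. For (i), each noise realization acts $1$-Lipschitzly on each cube, and the cubes are at distance at least one from each other. For (ii), the three cubes contribute at most $2^n$, $(2\sqrt n)^n$ and $1$ to the constant. For (iii), all boundaries lie in a bounded number of bounded pieces of hyperplanes.

**Theorem 1 (Lower bound).** *There is $c_*>0$, depending only on $n$, with the following property. Let $0<\sigma\le c_*$, $m\le c_*\sigma^{-n(n+3)/2}$ and $2\le T\le\infty$. In either family, choose a sound MMD-ball abstraction for each $\omega$, with at most $m$ cells meeting $Q_0$. Suppose that the kernel, the partition induced on $Q_0\cup Q_1$, and the representatives of the cells meeting $Q_1$ do not depend on $\omega$.*

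*Then, for every $\omega$ in a set of probability at least $c_*$,*
$$\overline p_T-\underline p_T\ge c_*\sigma\quad\text{on at least half of the volume of }Q_0.$$
*In particular, $e_{\rm avg}\ge c_*\sigma/6$.*

*Proof.* Identify $Q_0$ and $Q_1$ with $Q$. The successor of $x\in Q_0$ has density $P_x=\frac12\rho_{\sigma,x/2}+\frac12$ on $Q_1$. Define
$$d(x)=\sup\{\|\Phi(P_{x'}-P_{x''})\|:x',x''\in s(x)\cap Q_0\}.$$
This function takes finitely many values and does not depend on $\omega$. Let $d_*$ be a median. Then $D_-=\{d\le d_*\}$ and $D_+=\{d\ge d_*\}$ both have volume at least $\frac12$. We build a perturbation from states in $D_-$ and apply it at states in $D_+$.

**Selecting pairs.** Choose pairs $x_j,x_j'\in D_-$ one at a time. After each choice, remove the balls of radius $4\sigma$ around both points. For a small $a=a(n)$, a volume of at least $\frac14$ remains in $D_-$ as long as fewer than $a\sigma^{-n}$ pairs have been chosen. Some cell contains at least $1/(4m)$ of this remaining volume. It therefore contains two remaining points at distance at least $cm^{-1/n}$, which form the next pair.

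We obtain at least $a\sigma^{-n}$ pairs. The points $y_j=x_j/2$ and $y_j'=x_j'/2$ have the separation required by Lemma 2, and
$$\|\Phi(\rho_{\sigma,y_j}-\rho_{\sigma,y_j'})\|=2\|\Phi(P_{x_j}-P_{x_j'})\|\le2d_*.$$
So that lemma applies with $\eta=Cd_*(1+\sigma m^{1/n})$. For $\omega$ in a set of probability at least $c_1$, it provides $\nu$ with
$$\|\Phi(\nu)\|\le Cd_*\big(\sigma^{(n+1)/2}+\sigma^{(n+3)/2}m^{1/n}\big)\le d_*/2,$$
provided $c_*$ is small enough.

**Applying the perturbation.** Let $x\in D_+$. Its cell contains $x',x''\in Q_0$ with $\|\Phi(P_{x'}-P_{x''})\|\ge d_*/2$. By soundness, $[P_{x'}]$ and $[P_{x''}]$ lie in $\Gamma_{s(x)}$. Their midpoint $P$ has density at least $\frac12$, so Lemma 1 applies to $\nu/2$. Hence $\Gamma_{s(x)}$ contains $[P]$ and one of $[P\pm\nu/2]$.

The masses that these two laws give to $H_\omega$ differ by at least $c_1\sigma/2$. Since $p_{T-1}=1_{H_\omega}$ on $Q_1$, inequality (4) places both masses in $[\underline p_T(x),\overline p_T(x)]$. Taking $c_*\le c_1/2$ completes the proof. ∎

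**Remark 1.** The centers and radii may be chosen with full knowledge of the problem, so more data cannot help. In Family A, the kernel may be any function of the true dynamics or of trajectory data. The partition of $Q_2$ may follow the specification and merge $O$ into one state, as in [1]. In Family B, the entire partition and the kernel may be designed for the specification.

### 5.3 Fixed Systems with Nondegenerate Noise

The hard system above depends on the target accuracy. With the radius of [1] and a translation-invariant kernel, no special system is needed.

**Proposition 1.** *Consider any uncontrolled system with $Q\subset X$, the specifications $R=Q\cap H_\omega$ and $O=Q\setminus H_\omega$, and a horizon $1\le T\le\infty$. Use the grid $S_h$ with $h\le c$, a continuous translation-invariant kernel, and balls satisfying (3). The kernel may depend on $h$ and the system, but not on $\omega$.*

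*Then, for every $\omega$ in a set of probability at least $c$,*
$$\overline p_T(x)-\underline p_T(x)\ge c\beta\,h^{2/(n+3)}$$
*at every $x\notin Q$ such that $\mathcal T(\cdot\mid x)\ge\beta\,\mathrm{vol}$ on $Q$.*

*Proof.* We first show that the true law lies well inside its ball. The function $\delta(z)=\|k(\cdot,z)-k(\cdot,0)\|$ is subadditive, and $\varepsilon_3=\max_{hQ}\delta$. Let $V,V'$ be independent and uniform on $hQ$, and let $V''$ be uniform on $\frac h2Q$. The density of $V-V'$ is at least $(4h)^{-n}$ on $\frac{3h}2Q$. For $z\in hQ$, it follows that
$$\delta(z)^2\le2\,\mathbb E\,\delta(z-V'')^2+2\,\mathbb E\,\delta(V'')^2\le4\cdot8^n\,\mathbb E\,\delta(V-V')^2.$$
Thus the variance of $k(\cdot,y)$ for $y$ uniform in a cell, which equals $\frac12\mathbb E\,\delta(V-V')^2$, is at least $8^{-n-1}\varepsilon_3^2$.

Now let $y\sim P=\mathcal T(\cdot\mid x)$ and $F=k(\cdot,c_{s(y)})-k(\cdot,y)$. Using $P\ge\beta\,\mathrm{vol}$ on each cell of $Q$,
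$$\|\Phi(P)-\Psi(P)\|^2=\mathbb E\|F\|^2-\mathbb E\|F-\mathbb EF\|^2\le(1-8^{-n-1}\beta)\,\varepsilon_3^2.$$
With $s=s(x)$, condition (3) gives
$$\|\Phi(P)-\hat\mu_s\|\le\varepsilon_s-c\beta\varepsilon_3.\tag{7}$$

Let $\sigma$ be $h^{2/(n+3)}$ rounded up to a multiple of $h$. For small $h$, we have $\sigma\le\frac18$. Take $y_j\in3\sigma\mathbb Z^n\cap\frac14Q$ and $y_j'=y_j+\sigma e_1$. Translation by $\sigma e_1$ preserves the grid, so
$$\|\Phi(\rho_{\sigma,y_j}-\rho_{\sigma,y_j'})\|\le\delta(\sigma e_1)\le2\sigma\varepsilon_3/h.$$
For $\omega$ in a set of probability at least $c_1$, Lemma 2 gives $\nu$ with $\|\Phi(\nu)\|\le C\sigma^{(n+3)/2}\varepsilon_3/h\le C\varepsilon_3$. By (7), both $[P\pm c'\beta\nu]$ belong to $\Gamma_s$ for a small constant $c'$. Since $p_{T-1}=1_{H_\omega}$ on $Q$, inequality (4) gives a width of at least $2c'\beta c_1\sigma$. ∎

## 6 Control Synthesis: Matching Upper Bounds

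Constants in this section may depend on $n,X,L,B$ and the finite horizon $T$.

### 6.1 Choice of Kernel

For $0<\sigma\le1$, consider the kernels $k(x,y)=(2\pi)^{-n}\int\Lambda(\xi)e^{i\xi\cdot(x-y)}d\xi$ with spectral densities
$$\Lambda_\sigma(\xi)=\frac{\sigma^n\hat\rho(\sigma\xi)^2}{1+|\xi|^2},\qquad\Lambda_{\rm M}(\xi)=(1+|\xi|^2)^{-1-n/2}.$$
Call them $k_\sigma$ and $k_{\rm M}$. The second is the Matérn kernel of smoothness one. Rapid decay of $\hat\rho$ gives $\sigma^n\hat\rho(\sigma\xi)^2\le C(\sigma^{-2}+|\xi|^2)^{-n/2}$, so $\Lambda_\sigma\le C\Lambda_{\rm M}$.

For $|x-y|\le r$, integrating $\min\{4,r^2|\xi|^2\}$ against the two densities gives
$$\|k(\cdot,x)-k(\cdot,y)\|\le\begin{cases}Cr&k=k_\sigma,\\Cr\sqrt{\log(e+1/r)}&k=k_{\rm M}.\end{cases}\tag{8}$$
A finite signed measure $\nu$ satisfies $\|\Psi(\nu)\|^2=(2\pi)^{-n}\int\Lambda|\hat\nu|^2$. For either kernel and any $q\in H^1(\mathbb R^n)$, the Cauchy–Schwarz inequality in Fourier space therefore yields
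$$\Big|\int\rho_\sigma*q\,d\nu\Big|\le C\sigma^{-n/2}\|q\|_{H^1}\|\Psi(\nu)\|.\tag{9}$$

Let $v:\mathbb R^n\to[0,1]$ vanish outside $X$. Denote by $\lfloor v\rfloor_r(x)$ and $\lceil v\rceil_r(x)$ its infimum and supremum over the open ball of radius $r$ around $x$. These functions are semicontinuous, hence Borel. With $X'$ the $4$-neighborhood of $X$, define
$$\tau(v,r)=\int_{X'}\big(\lceil v\rceil_r-\lfloor v\rfloor_r\big)\,dx.$$

**Lemma 3.** *Use $S_h$ with $\sqrt n\,h\le\sigma\le1$, and either kernel above. Let $P\in\mathcal P(X)$ and $\gamma\in\mathcal P(S_h)$ satisfy $\|\Phi(\gamma)-\Phi(P)\|\le2\varepsilon$. Then*
$$\int\lfloor v\rfloor_{5\sigma}\,dP-E\le\sum_s\gamma(s)v(c_s)\le\int\lceil v\rceil_{5\sigma}\,dP+E,\tag{10}$$
*where $E=C\varepsilon\sigma^{-n/2}\big(1+\sigma^{-2}\tau(v,3\sigma)\big)^{1/2}$.*

*Proof.* Put $q=\rho_\sigma*\lfloor v\rfloor_{2\sigma}$ and $g=\rho_\sigma*q$. Then $\lfloor v\rfloor_{4\sigma}\le g\le v$. Since $\nabla\rho_\sigma$ has integral zero,
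$$|\nabla q|\le C\sigma^{-1}\big(\lceil v\rceil_{3\sigma}-\lfloor v\rfloor_{3\sigma}\big).$$
The difference in parentheses is at most one, and $q$ is supported in $X'$. Hence $\|q\|_{H^1}^2\le C(1+\sigma^{-2}\tau(v,3\sigma))$.

Apply (9) to the measure that places mass $\gamma(s)-P(s)$ at each $c_s$. This gives
$$\sum_s\gamma(s)v(c_s)\ge\sum_s\gamma(s)g(c_s)\ge\int g(c_{s(y)})\,P(dy)-E\ge\int\lfloor v\rfloor_{5\sigma}\,dP-E.$$
For the upper inequality, use $q=\rho_\sigma*\lceil v\rceil_{2\sigma}$, for which $v\le g\le\lceil v\rceil_{4\sigma}$. ∎

### 6.2 Accuracy of Robust Dynamic Programming

**Theorem 2 (Upper bound).** *Let Assumption 1 hold, let $T$ be finite, and let $\sqrt n\,h\le\sigma\le1$. Every sound MMD-ball abstraction on $S_h$ with kernel $k_\sigma$ or $k_{\rm M}$ and radii at most $\varepsilon$ satisfies*
$$e_{\rm avg}\le C\big(\sigma+\varepsilon\,\sigma^{-(n+1)/2}\big).$$

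*Proof.* We define comparison functions $v_t^-\le v_t^+$ that vanish outside $X$. On $X\cap Z_\sigma$, put $v_t^-=0$ and $v_t^+=1$. Both functions equal one on $R\setminus Z_\sigma$ and zero on $O\setminus Z_\sigma$. On $Y\setminus Z_\sigma$, put $v_0^\pm=0$ and
$$v_{t+1}^-(x)=\max_u\int\lfloor v_t^-\rfloor_{5\sigma}\,d\mathcal T(\cdot\mid x,u),\qquad v_{t+1}^+(x)=\max_u\int\lceil v_t^+\rceil_{5\sigma}\,d\mathcal T(\cdot\mid x,u).$$

**Step 1: $\tau(v_t^\pm,r)\le Cr$ for all $r\ge\sigma$ and $t\le T$.** The set $X'\cap Z_{r+\sigma}$ has volume at most $Cr$, by (iii) and boundedness of $X'$. If $x\notin Z_{r+\sigma}$, the $r$-ball around $x$ misses $Z_\sigma$ and lies in one of $R$, $O$, $Y$ or $\mathbb R^n\setminus X$. This proves the claim for $t=0$.

For $t+1$, only balls in $Y$ contribute further. Put $r'=(L+5)r$. By (i), the oscillation of $v_{t+1}^\pm$ on such a ball is at most
$$\sum_u\int\big(\lceil v_t^\pm\rceil_{r'}-\lfloor v_t^\pm\rfloor_{r'}\big)\,d\mathcal T(\cdot\mid x,u).$$
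Integrating in $x$ and using (ii) gives $\tau(v_{t+1}^\pm,r)\le Cr+B^2\tau(v_t^\pm,r')$. The claim follows by induction.

**Step 2: the comparison functions are close.** Let $a_t=\int_X(v_t^+-v_t^-)$. Then $a_0\le B\sigma$, and (ii) gives
$$a_{t+1}\le B\sigma+B^2\big(a_t+\tau(v_t^+,5\sigma)+\tau(v_t^-,5\sigma)\big).$$
By Step 1, $a_T\le C\sigma$.

**Step 3: they bracket the computed bounds.** By Step 1, Lemma 3 applies to every $v_t^\pm$ with a common error $E=C\varepsilon\sigma^{-(n+1)/2}$. We claim that, on $X$,
$$\underline p_t\ge v_t^--tE,\qquad\overline p_t\le v_t^++tE.$$
This is immediate on $Z_\sigma$. If $x\notin Z_\sigma$, its whole cell lies in one of $R,O,Y$. The cases $R$ and $O$, and the case $t=0$, follow from the definitions.

In the remaining case, fix $u$ and $\gamma\in\Gamma_{s(x),u}$. By soundness, $\Phi(\gamma)$ is within $2\varepsilon$ of $\Phi(\mathcal T(\cdot\mid x,u))$. The induction hypothesis at the cell centers, followed by (10), gives
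$$\gamma\cdot\underline p_t\ge\sum_s\gamma(s)v_t^-(c_s)-tE\ge\int\lfloor v_t^-\rfloor_{5\sigma}\,d\mathcal T(\cdot\mid x,u)-(t+1)E.$$
Take the infimum over $\gamma$ and the maximum over $u$. The claim for $\overline p_{t+1}$ follows in the same way from the other half of (10).

Steps 2 and 3 give $e_{\rm avg}\le C\sigma+2TE$. ∎

**Corollary 1.** *Let Assumption 1 hold, let $T$ be finite, and let $h$ be small. Suppose that $\|\hat\mu_{s,u}-\mu_u(c_s)\|\le h$ for all $s,u$. Then a common sound radius can be chosen on $S_h$ so that*

- *$e_{\rm avg}\le Ch^{2/(n+3)}$ for the kernel $k_\sigma$ with $\sigma=h^{2/(n+3)}$;*
- *$e_{\rm avg}\le C\big(h\sqrt{\log(1/h)}\big)^{2/(n+3)}$ for the fixed kernel $k_{\rm M}$.*

*Proof.* For $x\in s$, the center of the cell containing $f(x,u,w)$ is within $Ch$ of $f(c_s,u,w)$. By (8), the radii $Ch$ and $Ch\sqrt{\log(1/h)}$, respectively, are sound. Apply Theorem 2, taking $\sigma=(h\sqrt{\log(1/h)})^{2/(n+3)}$ in the second case. ∎

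Such centers can be learned. The empirical embedding of $N$ independent successors of $(c_s,u)$ has mean squared error at most $k(0,0)/N$. By Markov's inequality and a union bound, $N\ge|S_h||U|k(0,0)/(\delta h^2)$ suffices with confidence $1-\delta$.

## 7 Comparison with Set-Valued Abstraction

To isolate the cost of using balls, we consider ambiguity sets in the style of [4]. Put $\sigma=L\sqrt n\,h$. Let $\Gamma_{s,u}$ consist of all $[P]$, with $P\in\mathcal P(X)$, such that $P$ can be coupled to $\mathcal T(\cdot\mid c_s,u)$ with displacement at most $\sigma$ almost surely. First-order accuracy is classical for Lipschitz transition densities [12]. We verify it for our class so that the comparison uses the same systems.

**Proposition 2.** *Under Assumption 1 and for finite $T$, this abstraction on $S_h$ is sound and has $e_{\rm avg}\le Ch$.*

*Proof.* We may assume $\sigma\le1$ for the width bound. Using the same disturbance at $x\in s$ and at $c_s$ proves soundness. Gluing couplings shows that, for any $\gamma\in\Gamma_{s,u}$, a cell center drawn from $\gamma$ can be coupled within $3\sigma$ of a successor of $(x,u)$. Thus (10) holds with $P=\mathcal T(\cdot\mid x,u)$ and $E=0$. The proof of Theorem 2 then gives $e_{\rm avg}\le C\sigma$. ∎

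We can now solve Problem 1.

**Theorem 3 (Cell complexity).** *Let $X$ be the state space of Section 5.2, let $2\le T<\infty$, and let $L,B$ be sufficiently large in terms of $n$. Then, as $\Delta\to0$,*
$$m(\Delta)=\Theta\big(\Delta^{-n(n+3)/2}\big).$$
*On the same class, set-valued abstractions need only $O(\Delta^{-n})$ cells.*

*Proof.* Apply Theorem 1 to Family B with $\sigma=12\Delta/c_*$. For any kernel and any partition with at most $c_*\sigma^{-n(n+3)/2}$ cells, every choice of sound balls has $e_{\rm avg}\ge2\Delta$ for some system in the family. This proves the lower bound. The upper bounds follow from Corollary 1 and Proposition 2, since $|S_h|=3h^{-n}$. ∎

| Dimension | MMD balls, best kernel and partition | Set-valued, uniform grid |
|---|---|---|
| 1 | $\Theta(\Delta^{-2})$ | $O(\Delta^{-1})$ |
| 2 | $\Theta(\Delta^{-5})$ | $O(\Delta^{-2})$ |
| 3 | $\Theta(\Delta^{-9})$ | $O(\Delta^{-3})$ |
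| 6 | $\Theta(\Delta^{-27})$ | $O(\Delta^{-6})$ |

## 8 Conclusion

Under Assumption 1 and for a fixed horizon of at least two steps, the optimal worst-case exponent for MMD-ball abstractions is $n(n+3)/2$. An explicit kernel attains it. Sharper concentration bounds, cell-dependent radii and kernels learned from the dynamics alone cannot lower it.

The lower bound does not cover designs tailored to both the dynamics and the specification, or abstractions that use a different kernel at each cell. These, together with ambiguity sets that are not balls, remain possible routes to a better exponent. The lower bound also holds for unbounded horizons, but the constants in our upper bound grow with $T$, and the exact rate for $T=\infty$ remains open.
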